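\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Globally Certified Invariant-Ellipsoid Control from Exact Data\\ with Logarithmically Many Riccati Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant-ellipsoid design of state feedback for a discrete-time linear system reduces to a Riccati equation and a nonconvex search over one scalar parameter. Dinh, Dogadin, and Peregudin recently certified this search to any absolute tolerance $\delta$ by bisection. Their method takes $O(\chi)$ parameter evaluations, where $\chi$ is proportional to $1/\delta$ for small $\delta$. We obtain the same certificate with $O(n\log\chi)$ inexact Riccati evaluations, where $n$ is the state dimension and the implied constant is absolute. The assumptions are unchanged: a controllable and observable plant, a positive definite input penalty without cross terms, and an exact, informative batch that includes the disturbances. Unless the infimum is approached as the parameter tends to zero, our count stays bounded as $\delta\to0$, whereas bisection needs $\Omega(\delta^{-1/2})$ evaluations. For rational data, a variant runs in polynomial time in the Turing model. The main tool is a plant-independent integral inequality that limits the range of parameters over which optimal poles can lie near the admissibility boundary.
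\end{abstract}

\section{Introduction}

When only the amplitude of a disturbance is known, a natural design goal is to confine the state to a small set. The invariant-ellipsoid method does so through matrix inequalities that are linear once a scalar parameter $\alpha$ is fixed~\cite{Boyd1994,Abedor1996,Nazin2007}. For the trace criterion, the fixed-parameter problem is solved by a Riccati equation~\cite{Peregudin2024,Dogadin2024}. The choice of $\alpha$ is the nonconvex part. A continuous-time example with two local minima is reported in~\cite{Peregudin2024}, and Section~\ref{sec:examples} shows that their number can grow linearly with the state dimension.

An informative batch of measurements can take the place of a model in feedback design~\cite{DePersis2020,vanWaarde2020}, and invariant sets can be computed even from noisy records~\cite{Wang2026}. The work closest to ours is that of Dinh, Dogadin, and Peregudin~\cite{Dinh2026}. From exact data they compute a gain, its ellipsoid, and bounds proving that the cost is within $\delta$ of the global infimum. We take from them the problem, the assumptions, the exclusion of parameters near one, and the use of monotonicity between neighbouring parameters. Their proof allows order $1/\delta$ evaluations and gives no bound on the work inside an evaluation.

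The slow convergence of first-order interval bounds near a minimiser is well known~\cite{Du1994}, and Taylor models are a standard remedy~\cite{Makino2003}. Continuation in a discount factor is used to find stabilising gains~\cite{Perdomo2021}, and measuring steps in a local norm is the basis of path-following methods~\cite{Nesterov1994}. Our algorithm draws on these ideas. The difficulty is to count its steps. The Riccati solution can have singularities arbitrarily close to the real parameter axis when an optimal pole is nearly inadmissible. Estimates for optimal poles~\cite{Estevez2012} and for Riccati perturbations~\cite{Newton2026} involve constants that depend on the plant, while a uniform count needs a bound that does not.

We supply such a bound in integrated form (Lemma~\ref{lem:poles}). It shows that the optimal poles can be nearly inadmissible only on a small set of parameters, whose size is controlled by $n$ alone. Under the assumptions of~\cite{Dinh2026}, it follows that $O(n\log\chi)$ local power series suffice for the global certificate, where $\chi$, defined in~\eqref{eq:chi}, has the order of the earlier evaluation bound (Theorem~\ref{thm:main}). We also bound the total arithmetic and, for rational data, the bit complexity. Finally, we show that the linear dependence on $\chi$ is attained by the earlier algorithm, so the exponential gain does not come from a loose analysis of it.

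\section{Problem and Measures of Effort}
\label{sec:problem}

The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad z_k=Cx_k+Du_k,
\label{eq:plant}
\end{equation}
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $\|w_k\|\le1$. A feedback $u_k=Kx_k$ gives $F_K=A+BK$ and $C_K=C+DK$. We use Euclidean and spectral norms, natural logarithms, $\rho(\cdot)$ for the spectral radius, and $y_+=\max\{y,0\}$.

\subsection{What is to be certified?}

A pair $(\alpha,K)$ is \emph{admissible} if $\rho(F_K)^2<\alpha<1$. It determines a matrix $P\succeq0$ and a cost through
\begin{equation}
P=\alpha^{-1}F_KPF_K^\top+(1-\alpha)^{-1}EE^\top,\qquad
J(\alpha,K)=\tr(C_KPC_K^\top).
\label{eq:primal}
\end{equation}
The associated ellipsoid is $\mathcal E(P)=\{P^{1/2}y:\|y\|\le1\}$. Put
\[
f(\alpha)=\min_{K:\rho(F_K)^2<\alpha}J(\alpha,K),\qquad
J_\star=\inf_{0<\alpha<1}f(\alpha).
\]
The infimum need not be attained. A \emph{$\delta$-certificate} consists of an admissible pair $(\widehat\alpha,\widehat K)$, its matrix $\widehat P$, and numbers satisfying
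\begin{equation}
\underline J\le J_\star\le J(\widehat\alpha,\widehat K)=\overline J,\qquad
\overline J-\underline J\le\delta .
\label{eq:certificate}
\end{equation}

\subsection{Data and known facts}

The input is a batch $\mathcal D=(X,U,W,X^+,Z)$ whose columns are one-step samples.

\begin{assumption}[As in~\cite{Dinh2026}]\label{ass:main}
$(A,B)$ is controllable, $(C,A)$ is observable, $C^\top D=0$, $D^\top D\succ0$, and $E\ne0$. The relations $X^+=AX+BU+EW$ and $Z=CX+DU$ hold exactly, and $M=[X^\top\ U^\top\ W^\top]^\top$ has full row rank.
\end{assumption}

As observed in~\cite{Dinh2026}, such a batch determines the plant:
\begin{equation}
\begin{bmatrix}A&B&E\\C&D&0\end{bmatrix}
=\begin{bmatrix}X^+\\Z\end{bmatrix}M^\top(MM^\top)^{-1}.
\label{eq:data}
\end{equation}
We work with these matrices from now on. Let $Q=C^\top C$ and $R=D^\top D$. For $\Sigma\succeq0$, define
\[
H(\Sigma)=\diag(Q,R)+[A\ B]^\top\Sigma[A\ B],\qquad
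R_\Sigma=R+B^\top\Sigma B,\qquad
K(\Sigma)=-R_\Sigma^{-1}B^\top\Sigma A .
\]
The Riccati map $\Phi(\Sigma)$ is the Schur complement of $R_\Sigma$ in $H(\Sigma)$, so
\begin{equation}
H(\Sigma)=\diag(\Phi(\Sigma),0)+[-K(\Sigma)\ \ I]^\top R_\Sigma[-K(\Sigma)\ \ I].
\label{eq:square}
\end{equation}
Hence $\Phi(\Sigma)\preceq C_K^\top C_K+F_K^\top\Sigma F_K$ for all $K$, with equality at $K(\Sigma)$. In particular, $\Phi$ is monotone and concave. Value iteration is $S_0(\alpha)=0$, $S_{j+1}(\alpha)=\Phi(S_j(\alpha)/\alpha)$.

We use three facts from~\cite[Lemmas 1 and 2, Proposition 1]{Dinh2026} and from standard LQR theory~\cite{AndersonMoore} for the pair $(A,B)/\sqrt\alpha$.
\begin{itemize}
\item[(F1)] For an admissible pair, $\mathcal E(P)$ is invariant and $J(\alpha,K)=\tr(E^\top S^KE)/(1-\alpha)$, where $S^K=C_K^\top C_K+\alpha^{-1}F_K^\top S^KF_K$.
\item[(F2)] For each $\alpha>0$, $S_j(\alpha)$ increases to the optimal value matrix $S_\star(\alpha)\succ0$ of the cost $\sum_k\alpha^{-k}\|z_k\|^2$ with $w=0$. The gain $K_\alpha=K(S_\star(\alpha)/\alpha)$ satisfies $\rho(F_{K_\alpha})^2<\alpha$. For $\alpha<1$, $f(\alpha)=\tr(E^\top S_\star(\alpha)E)/(1-\alpha)$.
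\item[(F3)] $S_j$ and $S_\star$ are non-increasing in $\alpha$, and $S_n(1)\succ0$. Thus $c=\tr(E^\top S_n(1)E)>0$ and $f(\alpha)\ge c/(1-\alpha)$.
\end{itemize}
It is convenient to rescale the value matrix. Set
\[
V(\alpha)=S_\star(\alpha)/\alpha,\qquad
v(\alpha)=\tr(E^\top V(\alpha)E),\qquad g(\alpha)=\alpha v(\alpha).
\]
Then $\Phi(V(\alpha))=\alpha V(\alpha)$ and $f(\alpha)=g(\alpha)/(1-\alpha)$. Both $V$ and $g$ are non-increasing, so the limit $f(0^+)\in(0,\infty]$ exists.

\subsection{Which quantities govern the effort?}

Define
\begin{equation}
\chi=\frac{f(1/2)}{c}\max\Bigl\{1,\frac{f(1/2)}{\delta}\Bigr\}\ \ge2 .
\label{eq:chi}
\end{equation}
For $\delta\le f(1/2)$, the bound on the number of bisections in the proof of~\cite[Theorem 1]{Dinh2026} has order $\chi$.

A second quantity affects only the work inside an evaluation. Let $x^\top\Gamma x$ be the least value of $\sum_{k<n}\|z_k\|^2$ over inputs that steer $x$ to zero in $n$ steps with $w=0$. These inputs are feasible for every $\alpha$, so
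\begin{equation}
S_n(1)\preceq S_n(\alpha)\preceq S_\star(\alpha)\preceq\alpha^{1-n}\Gamma,\qquad0<\alpha\le1 .
\label{eq:deadbeat}
\end{equation}
Put $\kappa=\det\Gamma/\det S_n(1)\ge1$. Neither $\chi$ nor $\kappa$ has to be supplied to the algorithm.

\section{A Local Certificate from One Evaluation}
\label{sec:local}

This section shows that one approximate Riccati solution determines the cost to high accuracy on an interval of computable length.

\subsection{Evaluating one parameter}

The first lemma is a form of the Riccati comparison theorem~\cite{Ran1988}. Its eigenvector argument is the one used in~\cite{Dinh2026}.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\alpha>0$ and $\Sigma\succeq0$.
\begin{itemize}
\item[(a)] If $\Phi(\Sigma)\succeq\alpha\Sigma$, then $\Sigma\preceq V(\alpha)$.
\item[(b)] If $\Phi(\Sigma)\preceq\alpha\Sigma$, then $V(\alpha)\preceq\Sigma$, and $K=K(\Sigma)$ satisfies $\rho(F_K)^2<\alpha$. If also $\alpha<1$, then $J(\alpha,K)\le\alpha\tr(E^\top\Sigma E)/(1-\alpha)$.
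\end{itemize}
\end{lemma}

\begin{proof}
For (a), take $K=K_\alpha$. Then $\alpha\Sigma\preceq C_K^\top C_K+F_K^\top\Sigma F_K$, and $V(\alpha)$ satisfies this relation with equality. Subtracting and iterating gives
$\Sigma-V(\alpha)\preceq\alpha^{-j}(F_K^j)^\top(\Sigma-V(\alpha))F_K^j\to0$.

For (b), we have $C_K^\top C_K+F_K^\top\Sigma F_K\preceq\alpha\Sigma$. If $F_Ky=\lambda y$ with $|\lambda|^2\ge\alpha$, this gives $\|Cy\|^2+\|DKy\|^2\le0$. Then $Cy=0$ and $Ay=\lambda y$, so $y=0$ by observability. Thus $\rho(F_K)^2<\alpha$. Iterating the inequality gives $S^K\preceq\alpha\Sigma$. The remaining claims follow from $S_\star(\alpha)\preceq S^K$ and (F1).
\end{proof}

For $b,\theta\in(0,1)$, an \emph{evaluation at $(b,\theta)$} is any procedure that returns a matrix satisfying
\begin{equation}
\Sigma\succ0,\qquad\theta b\,\Sigma\preceq\Phi(\Sigma)\preceq b\,\Sigma .
\label{eq:test}
\end{equation}
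By Lemma~\ref{lem:compare}, $V(b)\preceq\Sigma\preceq V(\theta b)$. A relative residual therefore acts as a small shift of the parameter. Value iteration passes this test after an explicit number of steps.

\begin{proposition}[Cost of an evaluation]\label{prop:evaluation}
Let $\alpha=\theta b$. The matrix $\Sigma_j=S_j(\alpha)/\alpha$ satisfies~\eqref{eq:test} for every
\begin{equation}
j\ge j_0=n+\frac{\log\kappa+n^2\log(1/\alpha)}{\log(1/\theta)} .
\label{eq:horizon}
\end{equation}
\end{proposition}

\begin{proof}
We have $\Phi(\Sigma_j)=\alpha\Sigma_{j+1}\succeq\alpha\Sigma_j$, and $\Sigma_j\succ0$ for $j\ge n$. The last inequality in~\eqref{eq:test} reads $\theta\Sigma_{j+1}\preceq\Sigma_j$. Once true, it remains true, because $\Phi$ is monotone and $\Phi(\theta\Sigma)\succeq\theta\Phi(\Sigma)$ by concavity.

If it fails at $j\ge n$, it therefore fails at each $i=n,\dots,j$. For these $i$, all eigenvalues of $\Sigma_i^{-1}\Sigma_{i+1}$ are at least one, and one exceeds $1/\theta$. Multiplying determinants and using~\eqref{eq:deadbeat} gives
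$(j+1-n)\log(1/\theta)\le\log\kappa+n^2\log(1/\alpha)$. Hence $j<j_0$.
\end{proof}

The doubling algorithm~\cite{Anderson1978} reaches this horizon quickly. It starts from $A_0=A/\sqrt\alpha$, $G_0=BR^{-1}B^\top/\alpha$, and $Q_0=Q$. With $Y_k=(I+G_kQ_k)^{-1}$, it sets
\begin{equation}
A_{k+1}=A_kY_kA_k,\quad G_{k+1}=G_k+A_kY_kG_kA_k^\top,\quad Q_{k+1}=Q_k+A_k^\top Q_kY_kA_k ,
\label{eq:doubling}
\end{equation}
and produces $Q_k=S_{2^k}(\alpha)$. The square root cancels in the first step. Testing $Q_k/\alpha$ after each step completes an evaluation in at most $\lceil\log_2j_0\rceil$ steps, without a stabilising initial gain.

\subsection{Extending an evaluation to an interval}

Fix $b>0$, and put $V_0=V(b)$, $F=F_{K(V_0)}/\sqrt b$, and $N=BR_{V_0}^{-1}B^\top$. For $k\ge1$, define $\Theta_k$ and $V_k$ by
\begin{equation}
\Theta_k=\sum_{i=1}^{k-1}(V_i-\Theta_i)NV_{k-i},\qquad
V_k-F^\top V_kF=V_{k-1}-F^\top\Theta_kF .
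\label{eq:recursion}
\end{equation}
Each step is a Lyapunov equation with the same stable matrix $F$. In particular, $V_1=\sum_{j\ge0}(F^j)^\top V_0F^j$. The number
\[
\tau(b)=\lambda_{\max}(V_0^{-1}V_1)\ge1
\]
is a time constant of the scaled closed loop, measured in the norm of its own value function. It alone controls the following estimates.

\begin{lemma}[Local expansion]\label{lem:series}
For $k\ge1$ and real $|t|<1/(8\tau(b))$,
\begin{equation}
\|V_0^{-1/2}V_kV_0^{-1/2}\|\le\tfrac12(8\tau(b))^k,\qquad
V(b(1-t))=\sum_{j\ge0}V_jt^j .
\label{eq:series}
\end{equation}
For $x\ne0$, let $\varphi_x(\sigma)=\log(x^\top V(e^{-\sigma})x)$. Then, for all real $\sigma$ and all $a,b>0$,
\begin{equation}
\max_x\varphi_x'(\sigma)=\tau(e^{-\sigma}),\qquad
|\varphi_x''(\sigma)|\le7\tau(e^{-\sigma})^2,\qquad
\Bigl|\frac1{\tau(a)}-\frac1{\tau(b)}\Bigr|\le7\Bigl|\log\frac ab\Bigr| .
\label{eq:slopes}
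\end{equation}
\end{lemma}

\begin{proof}
The statements do not depend on the state coordinates, so assume $V_0=I$ and write $\tau=\tau(b)$. Evaluate~\eqref{eq:square} at state $x/\sqrt b$ and input $K_bx/\sqrt b+R_I^{-1/2}y$. This gives $\|Fx+BR_I^{-1/2}y\|^2\le\|x\|^2+\|y\|^2$, and hence
\begin{equation}
FF^\top+N\preceq I .
\label{eq:contraction}
\end{equation}
The solution of $G=N+FGF^\top$ therefore satisfies $0\preceq G\preceq I$. Put $\bar G=I-G$. By Cauchy--Schwarz, the operator $\mathcal L(Y)=\sum_{j\ge0}(F^j)^\top YF^j$ satisfies $\|\mathcal L(Y)\|\le\tau\|Y\|$ for every complex matrix $Y$.

For $\|\Delta\|\le1/2$, write $\Lambda=\Delta(I+N\Delta)^{-1}$. If $\Delta$ is real and symmetric, adding $[A\ B]^\top\Delta[A\ B]$ to~\eqref{eq:square} and minimising over the input gives $\Phi(I+\Delta)=b(I+F^\top\Lambda F)$. The equation $\Phi(I+\Delta)=b(1-t)(I+\Delta)$ thus becomes
\begin{equation}
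F^\top\Lambda F=\Delta',\qquad\text{where }\Delta'=\Delta-t(I+\Delta).
\label{eq:perturbed}
\end{equation}
We solve it for complex $|t|<1/(8\tau)$.

\emph{Change of variable.} We use the classical linearising substitution $\mathcal T(\Delta)=\Delta(I+G\Delta)^{-1}$. Wherever defined, it preserves symmetry and is injective, with inverse $\Xi\mapsto\Xi(I-G\Xi)^{-1}$. The matrix $I+FGF^\top\Lambda=(I+G\Delta)(I+N\Delta)^{-1}$ is invertible, hence so is $I+GF^\top\Lambda F$, and
\begin{equation}
\mathcal T(F^\top\Lambda F)=F^\top\Lambda(I+FGF^\top\Lambda)^{-1}F=F^\top\mathcal T(\Delta)F .
\label{eq:linearised}
\end{equation}
Let $\Xi$ be complex symmetric with $\|\Xi\|\le1/3$, and put $\Delta=\Xi(I-G\Xi)^{-1}$. Then $\|\Delta\|\le1/2$, $(I+\Delta G)^{-1}=I-\Xi G$, and
\[
I+\Delta=(I+\bar G\Xi)(I-G\Xi)^{-1},\qquad
I+G\Delta'=[I-tG(I+\bar G\Xi)](I-G\Xi)^{-1}.
\]
The last matrix is invertible because $|t|\le1/8$. Substitution into
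$\mathcal T(\Delta)-\mathcal T(\Delta')=(I+\Delta G)^{-1}(\Delta-\Delta')(I+G\Delta')^{-1}$ gives
\begin{equation}
\Xi-\mathcal T(\Delta')=\psi(t,\Xi):=t(I-\Xi G)(I+\bar G\Xi)[I-tG(I+\bar G\Xi)]^{-1}.
\label{eq:psi}
\end{equation}
In particular, $\psi$ is symmetric. By~\eqref{eq:linearised} and~\eqref{eq:psi}, equation~\eqref{eq:perturbed} is equivalent to $\Xi-F^\top\Xi F=\psi(t,\Xi)$, that is, to $\Xi=\mathcal L(\psi(t,\Xi))$.

\emph{Fixed point.} On the ball $\|\Xi\|\le1/3$, the three matrix factors of $\psi$ have norms at most $4/3$, $4/3$, and $6/5$. Their Lipschitz constants are at most $1$, $1$, and $9/50$. Thus $\|\psi\|\le32|t|/15$, and $\psi$ has Lipschitz constant at most $4|t|$. The map $\mathcal L\circ\psi$ sends the ball into itself and contracts it by a factor $1/2$. Its iterates from zero converge uniformly to a holomorphic function $\Xi(t)$, which vanishes at zero and is real for real $t$.

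For real $t$, both parts of Lemma~\ref{lem:compare} apply to $I+\Delta(t)$, so $I+\Delta(t)=V(b(1-t))$. Insert $\Lambda=\Delta-\Lambda N\Delta$ into~\eqref{eq:perturbed} and compare coefficients. This shows that $\Delta(t)=\sum_{k\ge1}V_kt^k$ and $\Lambda N\Delta=\sum_{k\ge1}\Theta_kt^k$. Cauchy's estimate with $\|\Delta\|\le1/2$ proves~\eqref{eq:series}.

\emph{Derivatives.} Expanding the fixed-point equation to second order gives
\[
V_2=\mathcal L\bigl(\bar GV_1-(V_1-I)G\bigr)+V_1GV_1 .
\]
Since $I\preceq V_1\preceq\tau I$, we get $\|V_2\|\le\tau(2\tau-1)+\tau^2$. At $\sigma=-\log b$ and for $\|x\|=1$,
\[
\varphi_x'=x^\top V_1x,\qquad\varphi_x''=x^\top(2V_2-V_1)x-(x^\top V_1x)^2 .
\]
As $b$ is arbitrary, this proves the first two claims in~\eqref{eq:slopes}. The function $\sigma\mapsto\tau(e^{-\sigma})$ is continuous because $V$ is analytic. Being the maximum of the $\varphi_x'$, it is locally Lipschitz, with derivative at most $7\tau^2$ in modulus almost everywhere. Its reciprocal is therefore $7$-Lipschitz.
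\end{proof}

An evaluation does not return $V(b)$ exactly. It does return the exact solution for a nearby state penalty, and this is enough. Let $h=2^{-d}$ with $d\ge1$, let $\theta=1/(1+h)$, and let $\Sigma$ satisfy~\eqref{eq:test}. Run~\eqref{eq:recursion} with $\Sigma$ in place of $V_0$, also in $F$ and $N$, and denote the results by $\widetilde V_k$. Define
\begin{equation}
\widehat v(a)=\sum_{k=0}^d\tr(E^\top\widetilde V_kE)(1-a/b)^k,\qquad
\widehat f(a)=\frac{a\,\widehat v(a)}{1-a}.
\label{eq:model}
\end{equation}

\begin{proposition}[Polynomial bounds]\label{prop:model}
If
\begin{equation}
a\le b\quad\text{and}\quad16(1-a/b)\widetilde V_1\preceq\Sigma,
\label{eq:cell}
\end{equation}
then $\theta v(a)\le\widehat v(a)\le\theta^{-1}v(\theta a)$.
\end{proposition}

\begin{proof}
Put $\Omega=b\Sigma-\Phi(\Sigma)$, so that $0\preceq\Omega\preceq(1-\theta)b\Sigma$. Form an \emph{auxiliary plant} by appending the output $\Omega^{1/2}x$, and mark its quantities with a tilde. It satisfies the plant conditions of Assumption~\ref{ass:main}. Its Riccati map is $\Phi+\Omega$, and its gain map is still $K(\cdot)$. Lemma~\ref{lem:compare} gives $\widetilde V(b)=\Sigma$, so the $\widetilde V_k$ are its Taylor coefficients.

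For $\alpha\le b$, (F3) gives $b\Sigma\preceq\alpha\widetilde V(\alpha)$. Hence $\Phi(\widetilde V(\alpha))=\alpha\widetilde V(\alpha)-\Omega$ lies between $\theta\alpha\widetilde V(\alpha)$ and $\alpha\widetilde V(\alpha)$. By Lemma~\ref{lem:compare},
\begin{equation}
V(\alpha)\preceq\widetilde V(\alpha)\preceq V(\theta\alpha),\qquad0<\alpha\le b .
\label{eq:sandwich}
\end{equation}
Condition~\eqref{eq:cell} says that $0\le1-a/b\le1/(16\widetilde\tau(b))$. By~\eqref{eq:series}, the omitted terms of the matrix series then sum to a matrix between $-h\Sigma/2$ and $h\Sigma/2$. Since $\Sigma\preceq\widetilde V(a)$, we obtain $|\widehat v(a)-\widetilde v(a)|\le h\widetilde v(a)/2$. Now use~\eqref{eq:sandwich}, $\theta\le1-h/2$, and $1+h/2\le\theta^{-1}$.
\end{proof}

\section{Covering the Parameter Domain}
\label{sec:global}

One evaluation covers a length of order $1/\tau$ in the variable $\log\alpha$. No pointwise bound on $\tau$ holds for all plants, so we bound its truncated integral instead.

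\subsection{How long can a pole stay near the boundary?}

Let $\lambda_1(\alpha),\dots,\lambda_n(\alpha)$ be the eigenvalues of $F_{K_\alpha}$, with multiplicity. Their admissibility margins are
\[
\gamma_i(\alpha)=\log\bigl(\alpha/|\lambda_i(\alpha)|^2\bigr)\in(0,\infty].
\]
The next proof applies Jensen's formula to the classical return-difference identity~\cite{AndersonMoore} on two different circles.

\begin{lemma}[Integrated pole margins]\label{lem:poles}
For every $\eta>0$,
\begin{equation}
\int_0^\infty\sum_{i=1}^n\bigl(\eta-\gamma_i(\alpha)\bigr)_+\frac{d\alpha}{\alpha}\le n\eta^2 .
\label{eq:poles}
\end{equation}
\end{lemma}

\begin{proof}
Put $Y(\zeta)=(\zeta I-A)^{-1}B$ and $\mathcal G(\zeta)=CY(\zeta)+D$. Take $\Sigma=V(\alpha)$ in~\eqref{eq:square}, and multiply by $[Y(\xi)^\top\ I]$ on the left and by $[Y(\zeta)^\top\ I]^\top$ on the right. Since $AY(\zeta)+B=\zeta Y(\zeta)$, the terms in $Y(\xi)^\top V(\alpha)Y(\zeta)$ cancel when $\xi\zeta=\alpha$. This leaves
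\[
\mathcal G(\xi)^\top\mathcal G(\zeta)=(I-K_\alpha Y(\xi))^\top R_{V(\alpha)}(I-K_\alpha Y(\zeta)).
\]
Let $\mathbf p(\zeta)$ be the vector of all $m\times m$ minors of $\mathcal G(\zeta)$, each multiplied by $\det(\zeta I-A)$. Its entries are minors of $\left[\begin{smallmatrix}\zeta I-A&-B\\C&D\end{smallmatrix}\right]$. They are thus real polynomials that do not depend on $\alpha$. Taking determinants and using the Cauchy--Binet formula gives
\begin{equation}
\mathbf p(\xi)^\top\mathbf p(\zeta)=\det R_{V(\alpha)}\prod_{i=1}^n(\xi-\lambda_i(\alpha))(\zeta-\lambda_i(\alpha)),\qquad\xi\zeta=\alpha .
\label{eq:factor}
\end{equation}
By continuity, this also holds when $\xi$ or $\zeta$ is an eigenvalue of $A$. The choice $\xi=\bar\zeta$ shows that $\mathbf p(\zeta)\ne0$ for $\zeta\ne0$. Hence
\[
\phi(s)=\frac1{2\pi}\int_0^{2\pi}\log\|\mathbf p(e^{s/2+\mathrm i\omega})\|^2\,d\omega
\]
is continuous on $\mathbb R$.

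By Jensen's formula, the mean of $\log|\zeta-\lambda|$ over $|\zeta|=\varrho$ is $\log\max\{\varrho,|\lambda|\}$. Apply it to~\eqref{eq:factor} with $\alpha=e^s$ and $\xi=\bar\zeta$ to obtain
\begin{equation}
\phi(s)=\log\det R_{V(e^s)}+ns .
\label{eq:phi}
\end{equation}
Next take $\zeta=e^{(s+\eta)/2+\mathrm i\omega}$ and $\xi=e^{(s-\eta)/2-\mathrm i\omega}$. Since $\log|\lambda_i|=(s-\gamma_i)/2$, the mean log-modulus of the right side of~\eqref{eq:factor} is $\phi(s)+\frac12\sum_i(\eta-\gamma_i)_+$. The modulus of the left side is at most $\|\mathbf p(\xi)\|\|\mathbf p(\zeta)\|$. Therefore
\begin{equation}
\sum_i\bigl(\eta-\gamma_i(e^s)\bigr)_+\le\phi(s+\eta)-2\phi(s)+\phi(s-\eta).
\label{eq:second}
\end{equation}

Inequality~\eqref{eq:second} holds for all $s$ and $\eta>0$, so $\phi$ is convex. It is bounded above as $s\to-\infty$ and is hence non-decreasing. By~\eqref{eq:phi}, $\phi(s)-ns$ is non-increasing. Thus $\beta(s)=\phi(s+\eta)-\phi(s)$ lies in $[0,n\eta]$. The integral of the right side of~\eqref{eq:second} over $[-T,T]$ equals
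\[
\int_{T-\eta}^{T}\beta(s)\,ds-\int_{-T-\eta}^{-T}\beta(s)\,ds\le n\eta^2 .
\]
Let $T\to\infty$.
\end{proof}

The constant $n$ cannot be reduced. For $A=B=I$ and $z=(\nu x,u)$, every margin tends to $|\log\alpha|$ as $\nu\downarrow0$, so the integral tends to $n\eta^2$ by Fatou's lemma.

\begin{lemma}[Integrated time constant]\label{lem:integral}
For $0<h<1$,
\begin{equation}
\int_h^1\min\{\tau(\alpha),1/h\}\frac{d\alpha}\alpha\le18\,n\log(1/h).
\label{eq:integral}
\end{equation}
\end{lemma}

\begin{proof}
We first bound $\tau$ by the margins; the resulting constant is familiar from Bernstein inequalities for rational functions~\cite{Borwein1996}. Fix $\alpha$ and choose coordinates with $V(\alpha)=I$. By~\eqref{eq:contraction}, $F$ is a contraction, and its eigenvalues have moduli $\varrho_i=e^{-\gamma_i/2}<1$. Make $F$ upper triangular by a unitary change of basis.

Along $x_{k+1}=Fx_k$, let $y_k$ be the $i$th coordinate and $\mathbf y_k$ the vector of later coordinates. Then $y_{k+1}=F_{ii}y_k+\beta_k$, where $\beta_k$ and $\mathbf y_{k+1}$ depend only on $\mathbf y_k$. Trailing blocks of $F$ are contractions, so
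\[
|F_{ii}y+\beta_k|^2-|y|^2\le\|\mathbf y_k\|^2-\|\mathbf y_{k+1}\|^2\qquad\text{for all }y\in\mathbb C .
\]
The maximum of the left side is $|\beta_k|^2/(1-\varrho_i^2)$. Summation gives $\sum_k|\beta_k|^2\le(1-\varrho_i^2)\|\mathbf y_0\|^2$. By convexity, $|y_{k+1}|^2\le\varrho_i|y_k|^2+|\beta_k|^2/(1-\varrho_i)$. Hence
\[
(1-\varrho_i)\sum_k|y_k|^2\le|y_0|^2+(1+\varrho_i)\|\mathbf y_0\|^2\le(1+\varrho_i)\|x_0\|^2 .
\]
Since $\tau$ is the maximum of $\sum_k\|x_k\|^2$ over unit vectors $x_0$,
\[
\tau\le\sum_i\frac{1+\varrho_i}{1-\varrho_i}=\sum_i\coth\frac{\gamma_i}4\le n+\sum_i\frac4{\gamma_i}.
\]
It follows that
\[
\min\{\tau,1/h\}\le2n+\int_1^{1/h}\#\{i:\gamma_i<4/t\}\,dt .
\]
The count is at most $(t/4)\sum_i(8/t-\gamma_i)_+$. By Lemma~\ref{lem:poles}, its integral against $d\alpha/\alpha$ is at most $16n/t$. Exchanging the two integrals bounds the left side of~\eqref{eq:integral} by $(2n+16n)\log(1/h)$.
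\end{proof}

\subsection{Sweeping the parameter}

Algorithm~\ref{alg:sweep} moves downwards through the \emph{grid} $\{h,2h,3h,\dots\}$ without listing it. A grid point $b$ at which the loop makes an evaluation is called a \emph{centre}. Its \emph{cell} is the set of grid points satisfying~\eqref{eq:cell}. A cell consists of consecutive points and contains its centre, so the sweep advances by at least $h$ however large $\tau$ is. This accounts for the truncation in~\eqref{eq:integral}.

\begin{algorithm}[t]
\caption{Certified design by local expansions}
\label{alg:sweep}
\begin{algorithmic}[1]
\REQUIRE A batch satisfying Assumption~\ref{ass:main} and a tolerance $\delta>0$.
\STATE Form~\eqref{eq:data} and $c$. Evaluate at $(2/3,3/4)$; set $U_{\rm s}=2\tr(E^\top\Sigma E)$ and $b_0=1-c/U_{\rm s}$.
\STATE Set $\varepsilon=\min\{1,\delta/U_{\rm s}\}$ and $q=1+\varepsilon/3$. Let $h=2^{-d}$ be the largest power of two with $h\le\varepsilon(1-b_0)/16$, and set $\theta=1/(1+h)$.
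\STATE Let $b$ be the smallest grid point with $\theta b\ge b_0$. Set $\mu=\infty$.
\LOOP
\STATE Evaluate at $(b,\theta)$; form~\eqref{eq:model} and the cell of $b$.
\STATE Minimise $\widehat f$ over the cell. If the minimum is below $\mu$, store it as $\mu$ and its location as $\widehat a$.
\STATE Leave the loop if the cell contains $h$ or if $b\,\widehat v(b)\ge\mu$.
\STATE Replace $b$ by the largest grid point below the cell.
\ENDLOOP
\STATE Set $\widehat\alpha=\widehat a/\theta$, evaluate at $(\widehat\alpha,\theta)$, and set $\widehat K=K(\Sigma)$.
\STATE Obtain $\widehat P$ and $\overline J=J(\widehat\alpha,\widehat K)$ from~\eqref{eq:primal}. Return them with $\widehat\alpha$, $\widehat K$, and $\underline J=\mu/q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global certificate with logarithmic effort]\label{thm:main}
Under Assumption~\ref{ass:main} and in exact arithmetic, Algorithm~\ref{alg:sweep} returns a $\delta$-certificate for every $\delta>0$, and $\mathcal E(\widehat P)$ is invariant. Moreover:
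\begin{itemize}
\item[(i)] It makes at most $3+1764\,n\log(128\chi)$ evaluations.
\item[(ii)] For a fixed plant with $f(0^+)>J_\star$, the number of evaluations is bounded independently of $\delta$.
\item[(iii)] If evaluations use~\eqref{eq:doubling}, the total number of arithmetic operations and comparisons is polynomial in the dimensions of $\mathcal D$, $\log\chi$, and $\log\log(e\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Certificate.} The first evaluation gives $V(2/3)\preceq\Sigma\preceq V(1/2)$, and hence
\begin{equation}
3c\le f(2/3)\le U_{\rm s}\le2f(1/2).
\label{eq:start}
\end{equation}
Thus $b_0\ge2/3$. By (F3), $f\ge U_{\rm s}$ on $[b_0,1)$, so $J_\star$ is the infimum over $(0,b_0]$. The first centre is below $b_0+2h$. Every point $a$ of every cell therefore has $1-a\ge14h/\varepsilon$. Since also $h\le\varepsilon/48$,
\begin{equation}
\theta^{-2}\Bigl(1+\frac{2h}{1-a}\Bigr)\le e^{\varepsilon/24+\varepsilon/7}\le q .
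\label{eq:slack}
\end{equation}
The centres decrease along the grid, so the loop ends.

Let $a$ lie in a processed cell, and let $\theta(a-h)<\alpha\le\theta a$. Then $1-\alpha\le1-a+2h$. Monotonicity of $g$, Proposition~\ref{prop:model}, and~\eqref{eq:slack} give
\begin{equation}
f(\alpha)\ge\frac{g(\theta a)}{1-a+2h}\ge\frac{\theta^2a\,\widehat v(a)}{1-a+2h}\ge\frac{\widehat f(a)}q\ge\frac\mu q .
\label{eq:lower}
\end{equation}
If the last cell contains $h$, these intervals cover $(0,b_0]$. Otherwise, any uncovered $\alpha\le b_0$ satisfies $\alpha\le\theta b$ for the last centre $b$, and the exit test gives $f(\alpha)\ge g(\theta b)\ge\theta^2b\,\widehat v(b)\ge\mu/q$. In both cases, $\underline J\le J_\star$.

We have $\widehat\alpha\le\widehat a+h<1$, and the final evaluation returns $\Sigma\preceq V(\widehat a)$. By Lemma~\ref{lem:compare}(b), the pair $(\widehat\alpha,\widehat K)$ is admissible, and (F1) gives invariance. The same lemma, Proposition~\ref{prop:model}, and~\eqref{eq:slack} give
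\[
\overline J\le\frac{\widehat\alpha\,v(\widehat a)}{1-\widehat\alpha}
\le\theta^{-2}\mu\,\frac{1-\widehat a}{1-\widehat a-h}\le q\mu .
\]
Hence $\overline J-\underline J\le(q^2-1)\underline J\le\varepsilon U_{\rm s}\le\delta$, which proves~\eqref{eq:certificate}.

\emph{Part (i).} Let $b>b'$ be consecutive centres, and put $\ell=\log(b/b')$. We claim that
\begin{equation}
\int_{b'}^b\min\{\tau(\alpha),1/h\}\frac{d\alpha}\alpha\ge\frac1{98}.
\label{eq:charge}
\end{equation}
Consider the auxiliary plant at $b$, and put $\tau_0=\widetilde\tau(b)$. Since $b'$ is a grid point below the cell,
\[
\ell\ge1-b'/b\ge\max\{h,1/(16\tau_0)\}.
\]
Apply~\eqref{eq:slopes} to the auxiliary plant, and choose $x$ attaining the maximum at $b$. For $0\le\sigma\le1/(21\tau_0)$, we have $\widetilde\tau(be^{-\sigma})\le\tau_0/(1-7\tau_0\sigma)$. Integrating the bound on the second derivative gives
\[
\frac{d}{d\sigma}\log\bigl(x^\top\widetilde V(be^{-\sigma})x\bigr)\ge2\tau_0-\frac{\tau_0}{1-7\tau_0\sigma}\ge\frac{\tau_0}2 .
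\]
The logarithm thus grows by at least $1/42$ over a range shorter than $\ell$. By monotonicity and~\eqref{eq:sandwich},
\[
x^\top V(\theta b')x\ge x^\top\widetilde V(b')x\ge e^{1/42}x^\top\widetilde V(b)x\ge e^{1/42}x^\top V(b)x .
\]
The interval $[\theta b',b]$ has logarithmic length at most $\ell+h\le2\ell$. By the mean value theorem and~\eqref{eq:slopes} for the original plant, it contains a point with $\tau\ge1/(84\ell)$. The Lipschitz bound in~\eqref{eq:slopes} then gives $\tau\ge1/(98\ell)$ on the whole interval. Since $1/h\ge1/\ell$, this proves~\eqref{eq:charge}.

All centres lie in $[h,1)$. Summing~\eqref{eq:charge} and using Lemma~\ref{lem:integral} bounds their number by $1+98\cdot18\,n\log(1/h)$. By~\eqref{eq:start}, $1/h<32U_{\rm s}/(c\varepsilon)\le128\chi$. Two more evaluations are made outside the loop.

\emph{Part (ii).} Here $J_\star=f(\alpha_\star)$ for some $\alpha_\star\in(0,b_0]$. Fix $a_0\in(0,\alpha_\star)$ with $g(a_0)>J_\star$. By~\eqref{eq:start}, $q\le1+\delta/(9c)$, so $qJ_\star\le g(a_0)$ for all sufficiently small $\delta$. For such $\delta$, suppose that a centre $b\le a_0$ is processed. The interval in~\eqref{eq:lower} that contains $\alpha_\star$ has already been covered, and therefore
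\[
\mu\le qJ_\star\le g(a_0)\le g(b)\le b\tr(E^\top\Sigma E)=b\,\widehat v(b).
\]
The loop ends. All centres except possibly the last thus exceed $a_0$. By~\eqref{eq:charge}, there are at most $2+98\int_{a_0}^1\tau(\alpha)\,d\alpha/\alpha$ centres in total. For the remaining values of $\delta$, $\chi$ is bounded and (i) applies.

\emph{Part (iii).} We have $d=O(\log\chi)$, and there are $O(nd)$ evaluations. Each has $\theta b\ge h/2$ and $\log(1/\theta)\ge h/2$. By~\eqref{eq:horizon}, each takes $O(d+\log n+\log\log(e\kappa))$ doubling steps. Each model~\eqref{eq:model} takes $d$ Lyapunov equations and $O(d^2)$ matrix products. Binary search finds the first centre and the end of each cell in $O(d)$ tests. Lyapunov equations and semidefiniteness tests reduce to Gaussian elimination.

It remains to minimise $\widehat f$ over a cell. The numerator of $\widehat f'$ has degree at most $d+1$, and it is nonzero because $\widehat f(0)=0<\widehat f(b)$. Halve a block of grid points at a shared middle point whenever it has more than two points and a Sturm count finds a root strictly between its ends. There are at most $d$ levels, with at most $d+1$ splits on each. On an unsplit block, the minimum is at an end. Thus $O(d^2)$ Sturm counts and function values suffice.
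\end{proof}

Exact doubling can produce very long numbers. To control bit lengths, we change only the evaluation routine. We use the following theorem of Gr\"otschel, Lov\'asz, and Schrijver, as stated in~\cite[Theorem 1.1]{deKlerk2016}. Suppose a rational semidefinite program comes with a rational feasible point and rational radii $r_1,r_2>0$. Suppose that, within the affine space of its equality constraints, the feasible set contains the $r_1$-ball and lies in the $r_2$-ball about that point. Then an exactly feasible rational point with objective error at most $\eta$ can be found in time polynomial in the size of these data, $\log(r_2/r_1)$, and $\log(1/\eta)$.

\begin{corollary}[Polynomial time]\label{cor:bits}
If $\mathcal D$ and $\delta>0$ are rational and Assumption~\ref{ass:main} holds, a rational $\delta$-certificate can be computed in time polynomial in their binary length.
\end{corollary}

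\begin{proof}
Call a rational object \emph{short} if its length is polynomial in that of the input. The matrices~\eqref{eq:data} are short. So are $\Gamma$ and $S_j(\alpha)$ for $j\le n$ and short $\alpha$, since they are values of least-squares problems with short data.

To evaluate at a short pair $(b,\theta)$, put $\alpha=\theta b$ and maximise $\tr\Sigma$ subject to
\[
\mathcal X(\Sigma)=\diag\bigl(\Sigma,\ H(\Sigma)-\diag(\alpha\Sigma,0)\bigr)\succeq0 .
\]
The constraint says that $\Sigma\succeq0$ and $\Phi(\Sigma)\succeq\alpha\Sigma$. The matrix $V(\alpha)$ is feasible. By Lemma~\ref{lem:compare} and~\eqref{eq:deadbeat}, every feasible point satisfies $\Sigma\preceq V(\alpha)\preceq\alpha^{-n}\Gamma$, which gives a short outer radius. With $\Sigma_j$ as in Proposition~\ref{prop:evaluation}, put $\Sigma^\circ=(n+1)^{-1}\sum_{j=0}^n\Sigma_j\succ0$. Concavity gives
\[
\Phi(\Sigma^\circ)-\alpha\Sigma^\circ\succeq\alpha\Sigma_{n+1}/(n+1)\succ0 .
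\]
Thus $\mathcal X(\Sigma^\circ)$ is short and positive definite, and $1/\tr(\mathcal X(\Sigma^\circ)^{-1})$ is a short inner radius. The quoted theorem yields, in polynomial time, a feasible $\Sigma$ with
$\tr(V(\alpha)-\Sigma)\le(1-\theta)/\tr(S_n(1)^{-1})$.
Since $S_n(1)\preceq V(\alpha)$, this implies $\Sigma\succeq\theta V(\alpha)\succ0$. Then $\Phi(\Sigma)\preceq\alpha V(\alpha)\preceq b\Sigma$, so~\eqref{eq:test} holds.

In particular, $U_{\rm s}$ is short and $d$ is polynomially bounded. Centres are multiples of $2^{-d}$, so lengths do not accumulate from cell to cell. Within a cell, \eqref{eq:recursion} obtains $(\widetilde V_k,\widetilde\Theta_k)$ from earlier pairs through one linear and one bilinear map with short coefficients. Let $\nu$ be a short common denominator of these coefficients and of $\widetilde V_1$. By induction, $\nu^{2k-1}(\widetilde V_k,\widetilde\Theta_k)$ is integral. The magnitudes are bounded by~\eqref{eq:series}, with $\widetilde\tau(b)\le\tr(\Sigma^{-1}\widetilde V_1)$. That bound also applies to $\widetilde\Theta_k$, because $\|\Lambda N\Delta\|\le1/2$ in the proof of Lemma~\ref{lem:series}. Hence all coefficients with $k\le d$ are short. Gaussian elimination and Sturm counts take polynomial time on short data~\cite{Basu2006}.
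\end{proof}

\section{Analytical Comparison}
\label{sec:examples}

\subsection{The cost of monotonicity bounds alone}

The algorithm of~\cite{Dinh2026} ends with a partition of $[0,1-c/U]$, where $U\ge f(1/2)$ is its initial cost. This range contains $(0,1/2]$ and, by (F3), every global minimiser of $f$. The algorithm evaluates the right endpoint of each interval $[a,b]$ of the partition, and its lower bound for that interval is at most $g(b)/(1-a)$. Its stopping test therefore forces
\begin{equation}
g(b)/(1-a)\ge J_\star-\delta .
\label{eq:old}
\end{equation}

\begin{proposition}[Lower bounds for bisection]\label{prop:lower}
The algorithm of~\cite{Dinh2026} has the following properties.
\begin{itemize}
\item[(a)] For every plant satisfying Assumption~\ref{ass:main} whose infimum is attained, it makes $\Omega(\delta^{-1/2})$ evaluations as $\delta\to0$.
\item[(b)] For every $\delta\in(0,1]$, there is a two-state plant satisfying Assumption~\ref{ass:main}, with $\chi\le20/\delta$, on which it makes at least $1/(4\delta)$ evaluations.
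\end{itemize}
\end{proposition}

\begin{proof}
Suppose $f\le J_\star+L\delta$ on an interval $\mathcal I$ inside the partitioned range. Let $a'<b'$ be the ends of the intersection of $\mathcal I$ with a member of the partition. By monotonicity, \eqref{eq:old} also holds for $a'$ and $b'$. Since $g(b')=(1-b')f(b')$,
\[
b'-a'\le1-\frac{1-b'}{1-a'}\le\frac{f(b')-J_\star+\delta}{f(b')}\le\frac{(L+1)\delta}{J_\star}.
\]
The partition thus has at least $|\mathcal I|J_\star/((L+1)\delta)$ members.

For (a), $f$ is analytic and $f'(\alpha_\star)=0$ at a minimiser. For small $\delta$, take $\mathcal I=[\alpha_\star-\sqrt\delta,\alpha_\star]$, with $L$ independent of $\delta$.

For (b), put $\nu=\delta/10$ and take
\[
A=\diag(0,\tfrac12),\qquad B=I,\qquad E=[\sqrt3\ \ 2]^\top,\qquad z=(x_1,\sqrt\nu\,x_2,u).
\]
Then $S_\star=\diag(1,y)$ and $g=3+4y$, where $y>0$ solves $y=\nu+y/(4(\alpha+y))$. Equivalently,
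\[
y=\tfrac14-\alpha+\nu(1+\alpha/y).
\]
Hence $f>4$ everywhere. For $\alpha\le1/8$, we have $y>\alpha$, so $f\le4+64\nu/7\le J_\star+\delta$. Take $\mathcal I=(0,1/8]$ and $L=1$. Finally, $c\ge3$, and $y\le2\nu$ at $\alpha=1/2$. Thus $f(1/2)\le7.6$ and $\chi\le20/\delta$.
\end{proof}

On the plants in (b), Theorem~\ref{thm:main}(i) gives $O(\log(2/\delta))$ evaluations with an absolute constant. Whenever $f(0^+)>J_\star$, both (a) and Theorem~\ref{thm:main}(ii) apply. Bisection then needs $\Omega(\delta^{-1/2})$ evaluations, while the sweep needs a bounded number and gains accuracy by raising the degree $d$.

\subsection{Many local minima}

A local search cannot replace the sweep. Fix $k\ge1$ and a small $\nu>0$. For $i=1,\dots,k$, take a block with its own three states and two inputs:
\[
x_1^+=u_1+2\nu^{i/2}w,\qquad x_2^+=x_1+u_2,\qquad x_3^+=x_2,\qquad z=(\nu^ix_3,u_1,u_2).
\]
Add the scalar block $x^+=u+w$, $z=(x,u)$. The resulting plant has $n=3k+1$ and meets the plant conditions of Assumption~\ref{ass:main}.

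From the state $(1,0,0)$, block $i$ costs at least $y^2+\alpha^{-2}\nu^{2i}(1+y)^2$, where $y$ is the first value of $u_2$. Equality holds when all other inputs vanish. Minimising over $y$ gives
\[
g(\alpha)=1+\sum_{i=1}^k\frac{4\nu^i}{1+(\alpha/\nu^i)^2}.
\]
As $\nu\downarrow0$, the quantity $(1-\alpha)^2f'=g+(1-\alpha)g'$ tends to $-1$ at $\alpha=\nu^i$ and to $1$ at $\alpha=\nu^{i-1/2}$. For small $\nu$, the function $f$ therefore has a local minimum in each of the $k$ disjoint intervals $(\nu^i,\nu^{i-1/2})$.

\section{Conclusion}

Under the assumptions of~\cite{Dinh2026}, a globally certified gain and its invariant ellipsoid can be found with $O(n\log\chi)$ inexact Riccati evaluations, and in polynomial time for rational data. Two estimates give this result. The Riccati solution has a power series whose radius is at least a constant multiple of the inverse closed-loop time constant. The truncated integral of that time constant has a bound that involves no plant matrices. We have not optimised the absolute constants or compared floating-point running times, and we do not claim that $n\log\chi$ is optimal among all algorithms. The guarantees still require exact measurements, including the disturbances that act during collection.

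\end{document}
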